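# Slash Patterns from Logarithmically Many Frequencies: Sharp Training Dynamics under RoPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention head is slash-dominant when its scores concentrate on one sub-diagonal. Cheng et al. (2026) gave a training guarantee for such heads in a two-layer transformer with Rotary Position Embedding (RoPE). They assume that the cosines of the frequencies sum to a pulse with relative error $O(1/N)$, where $N$ is the prompt length. We show that this forces dimension $d\ge N-O(1)$, so it never holds in their regime $N\gg d$. Can gradient descent learn a slash head in small dimension at all? We prove that it can, under a new condition that $O(\log N)$ frequencies can satisfy. One example is the geometric RoPE schedule with randomly jittered exponents. We determine the emergence time including its leading constant, and it is smaller than the earlier bound by a factor of order $\log^2N$. We also give the exact order of convergence after emergence. With $K$ features, the loss then falls to $(2+o(1))K/N^2$, which is optimal for the learned circuit.

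## 1 Introduction

A head that attends to the previous token is the first half of an induction circuit (Olsson et al., 2022). Cheng et al. (2026) call heads with a fixed preferred offset *slash-dominant heads* (SDHs). They find empirically that these heads have nearly constant queries and keys, so that RoPE selects the offset. Their main theorem (Theorem 5.3) states that two-stage gradient descent (GD) on an in-context regression task produces such a head.

That theorem assumes that the frequencies form an almost exact pulse, which lets the logits at different offsets move independently. A head of dimension $d\ll N$ does not have enough degrees of freedom for this. The following question is therefore open.

> *Does GD find a slash head when $N$ offsets must share very few frequencies, and how long does it take?*

**Theoretical Analysis** (Section 4). We answer it in the model of Cheng et al. Let $m$ be the number of frequencies used by the first layer and $K$ the number of features.

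(i) *(The pulse condition is infeasible.)* It implies $2m\ge N-O(1)$, which contradicts the hypothesis $N\gg d$ of the same theorem.

(ii) *(Logarithmic dimension suffices.)* We replace it by a main-lobe condition and a non-resonance condition. Randomized geometric schedules satisfy both with $m=O(\log N)$. No smaller order is possible at the weight scale that GD reaches.

(iii) *(The dynamics are sharp.)* The table compares the guarantees. Here $\eta_1,\eta_2$ are the learning rates and $C_1=O(m)$ is the height of the pulse.

| | Cheng et al. (2026) | This paper |
|---|---|---|
| Frequencies needed | $m\ge N/2-O(1)$ | $m=O(\log N)$ |
| Steps to emergence | $O\big(\frac{KN\log N}{\eta_1C_1}\big)$ | $(2+o(1))\frac{KN}{\eta_1m\log N}$, two-sided |
| Slash error in each row | $\epsilon_1=O(N^{-1/2})$ | $N^{-0.9}$ |
| Stage II steps to loss $\epsilon_2$ | $O\big(\frac{K^2\log K}{\eta_2}+\frac{K\log(K/\sqrt{\epsilon_2})}{\eta_2\epsilon_2}\big)$ | $O\big(\frac{K^2}{\eta_2}+\frac{K}{\eta_2\epsilon_2}\big)$ |
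| Attainable loss | $\epsilon_2=\Omega(\epsilon_1)$ | $(2+o(1))K/N^2$, two-sided |

> **Takeaway.** A logarithmic number of generic RoPE frequencies is enough for GD to learn an SDH. The head appears abruptly. To leading order, the time at which it appears depends on the frequencies only through their number.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes conventions. Section 4 gives the setting and the results, and Section 5 lists their limitations. All proofs are in Appendices A–E.

## 2 Related Works

**Rotary Position Embedding.** RoPE is due to Su et al. (2024). Barbero et al. (2024) and Jerad et al. (2026) construct fixed-offset RoPE heads, which settles representability but not learning. Wu et al. (2026) study which frequencies trained models use. Equidistribution of the RoPE angles is used in arXiv:2612.34444 to study long-range decay. The closest work is Cheng et al. (2026), from which we take the data, the architecture and the algorithm.

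**Induction Head Circuit.** Nichani et al. (2024) analyze training with one-hot positions, and Chen et al. (2024) use a trainable bias for each offset. Muşat et al. (2025) prove a quadratic emergence time in a three-parameter model with orthogonal positions. They also observe that the causal mask seeds the circuit, as it does here. Gibson et al. (2026) give an effective theory of abrupt formation and its scaling with context length, using additive positional biases. In all these analyses, different offsets do not compete for a few shared coordinates. Our Stage II argument follows the growth-then-convergence outline of Huang et al. (2024).

**Tools.** The rank argument is the standard one for perturbed identity matrices (Alon, 2009). Approximating a kernel with random frequencies goes back to Rahimi and Recht (2007). Bounding orbit sums one Fourier mode at a time is classical (Kuipers and Niederreiter, 1974).

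## 3 Preliminaries

**RoPE.** Given frequencies $\theta_s$, the matrix $R_j$ rotates the $s$-th coordinate plane by the angle $j\theta_s$. A query $\mathbf q$ at position $i$ and a key $\mathbf k$ at position $j\le i$ have logit $\mathbf q^\top R_{j-i}\mathbf k$.

**Slash Score.** For a causal attention matrix $S\in\mathbb R^{N\times N}$, the average slash score at offset one is
$$\bar S=\frac1{N-1}\sum_{i=2}^NS_{i,i-1}.$$

**Conventions.** We take $N$ sufficiently large. Unless stated otherwise, constants $c,C>0$ depend only on the fixed parameters $\gamma,C_0,\varepsilon$ below. Terms $o(1)$ vanish as $N\to\infty$, uniformly in all other parameters. We write $a\asymp b$ for $cb\le a\le Cb$.

We use Hadamard's three-circles theorem in the following form. If $Y$ is entire and $M(\rho)=\max_{|\zeta|=\rho}|Y(\zeta)|$, then $M(\sqrt{\rho_1\rho_2})^2\le M(\rho_1)M(\rho_2)$.

## 4 Theoretical Study of Shallow Transformers

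### 4.1 Data Model

Let $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^{d_{\mathcal X}}$ be orthonormal, with $d_{\mathcal X}$ even. The inputs $\mathbf x_1,\dots,\mathbf x_n,\mathbf x_{\rm q}$ are independent and uniform on these features. An independent bounded task vector $\mathbf w$, with mean zero and identity covariance, gives the labels $y_l=\mathbf w^\top\mathbf x_l$.

The prompt has length $N=2n+1$. Token $i$ is embedded as $(\mathbf c,\mathbf e_i)$, where the unit vector $\mathbf c\in\mathbb R^{2m}$ is the common *cone axis* and
$$\mathbf e_{2l-1}=(\mathbf x_l,0,0),\qquad \mathbf e_{2l}=(0,1,y_l),\qquad \mathbf e_N=(\mathbf x_{\rm q},0,0).$$
The last two coordinates form the *label plane*. The total dimension is $d=2m+d_{\mathcal X}+2$.

### 4.2 Frequency Conditions

Let $\theta=(\theta_1,\dots,\theta_m)$ be the frequencies of the cone coordinates, and put
$$\kappa(r)=\frac1m\sum_{s=1}^m\cos(\theta_sr).$$
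The pulse condition (Assumption 5.1 of Cheng et al.) requires, for some constant $L_0$,
$$|m\kappa(r)-C_1\mathbb 1\{r=0\}-C_2|\le L_0C_1/N\qquad\text{for all integers }|r|\le N.\tag{1}$$
Their time bound is finite only if $C_1>0$.

**Proposition 4.1 (The Pulse Needs Linear Dimension).** *If (1) holds with $C_1>0$, then $2m\ge N-L_0^2-1$.*

To state the replacement, let $\mathbf n_k$ be the position after $k$ steps of the simple random walk on $\mathbb Z^m$ started at $0$.

**Assumption 4.2.** Fix $\gamma\in(0,\frac12]$ and $C_0>0$, and put $\mu=10^{-4}\gamma^2$. There is an integer $Q$ with $\log^2N\le Q\le e^{(\log N)^{1/3}}$ and $10^3\log N\le m\le Q$ such that the following hold.

1. **Slow semantic frequencies.** The frequencies acting on $\mathbf e_i$ lie in $[0,C_0N^{-2}]$.
2. **Main lobe.** For integers $r$, we have $|\kappa(r)|\le1-\gamma$ if $1\le r\le N$, and $|\kappa(r)|\le\mu$ if $Q\le r\le N$.
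3. **Non-resonance.** For every $k\ge1$,
$$\mathbb E\Big[\mathbb 1\{\mathbf n_k\ne0\}\min\big\{N,|\sin(\mathbf n_k^\top\theta)|^{-1}\big\}\Big]\le Qk^2.$$

Item 1 is also assumed by Cheng et al. Item 2 allows a wide peak and side lobes of constant height. Item 3 is used because inputs and labels alternate. The gradient therefore contains a term that alternates with the offset and has relative size up to $1/K$. The useful signal starts at only $\log N/N$, so this term must be shown to cancel.

**Proposition 4.3 (Logarithmic Dimension Suffices).** *Fix $V\ge1$. Let $\theta_1,\dots,\theta_m$ be independent, with densities on $[0,2\pi]$ whose average has total variation at most $V$ as a function on $\mathbb R$. There are $\gamma$ and $C_V$, depending only on $V$, with the following property. If $m\ge C_V\log N$ and $m^3\le e^{(\log N)^{1/3}}$, then items 2 and 3 hold with $Q=m^3$, with probability at least $1-C_V/\log N$. Item 2 then holds for all $r\le N^2$.*

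Here are two examples, in which the $U_s$ are independent and uniform on $[0,1]$.

- **Jittered geometric RoPE.** Take $\theta_s=B^{-(s-U_s)/m}$ for any fixed base $B>1$. The average density is $1/(\theta\log B)$ on $[1/B,1]$. The classical schedule corresponds to $U_s=0$.
- **Any perturbed schedule.** Take $\theta_s=\theta_s^0+\sigma U_s$, with arbitrary $\theta^0_s\in[0,\pi]$ and fixed $\sigma\in(0,1]$. Here $V=2/\sigma$.

### 4.3 Network Architecture

We use the reduced two-layer disentangled transformer of Cheng et al. Write $W_1,W_2$ for its trainable query blocks, $R,R'$ for the rotations of the cone and semantic coordinates, and $\tilde{\mathbf c}=(1,0,\dots,1,0)^\top$. The network computes
$$S_{ij}=\operatorname*{softmax}_{j\le i}\big(\mathbf c^\top W_1R_{j-i}\tilde{\mathbf c}\big),\qquad u_i=\mathbf e_N^\top W_2R'_{i-N}\sum_{j\le i}S_{ij}\mathbf e_j,$$
$$s=\operatorname{softmax}(u),\qquad \hat y=\sum_{l=1}^ns_{2l}\,y_l.$$
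The second-layer attention on feature $k$ is $\sigma_k=\sum_{l:\mathbf x_l=\mathbf v_k}s_{2l}$. We write $\sigma_{\rm q}$ for its value at the queried feature.

### 4.4 Training Settings

The loss is $L=\frac12\mathbb E(\hat y-\mathbf w^\top\mathbf x_{\rm q})^2$. Training starts from $W_1=0$ and $W_2=I$. Stage I takes $\tau_1$ GD steps on $W_1$ with rate $\eta_1$. Stage II then takes $\tau_2$ GD steps on $W_2$ with rate $\eta_2$.

For Stage II only, we assume one of the following.

- **(a)** The two columns of $W_2$ belonging to the label plane are frozen.
- **(b)** All of $W_2$ is trained, $\mathbf w$ and $-\mathbf w$ have the same law, and the label plane has frequency zero.

Option (a) makes explicit a simplification in the proof of Lemma G.2 of Cheng et al., where the query is taken to be orthogonal to the label plane.

### 4.5 Main Theoretical Result

Let $\operatorname{amp}(W_1)$ be $m$ times the largest norm of $W_1^\top\mathbf c$ on a rotary plane. It bounds every first-layer logit.

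**Theorem 4.4 (Sharp Training Dynamics).** *Fix $\varepsilon\in(0,1)$. There are constants $C_\star,c_\star>0$ with the following property. Suppose that Assumption 4.2 holds and*
$$Q^{C_\star}\le K\le N/\log^2N,\qquad 0<\eta_1\le c_\star K/m,\qquad 0<\eta_2\le c_\star K.$$
*Put $T_*=\dfrac{2KN}{\eta_1m\log N}$.*

***Stage I: Plateau.*** *For $t\le(1-\varepsilon)T_*$,*
$$\bar S(t)=(1+o(1))\frac{\log N}{N\,(1-t/T_*)}.$$

***Stage I: SDH Emergence.*** *For $(1+\varepsilon)T_*\le t\le NT_*$,*
$$1-\bar S(t)\asymp\frac{K}{\eta_1mt},\qquad \min_{2\le i\le N}S_{i,i-1}(t)\ge1-N^{-0.9},\qquad \operatorname{amp}(W_1)\le C\log N.$$

***Stage II: Feature Matching and Loss.*** *Let $\tau_1\in[(1+\varepsilon)T_*,NT_*]$. For every $\tau_2\ge CK^2/\eta_2$,*
$$\tfrac12\mathbb E(1-\sigma_{\rm q})^2\le L\le(2+o(1))\frac K{N^2}+\frac{CK}{\eta_2\tau_2}.$$

Since $K/m\to\infty$, all constant learning rates are allowed. By Proposition 4.3 we may take $m=O(\log N)$, with $K$ and $d$ polylogarithmic in $N$. The hypotheses can therefore be met with $N\gg d$.

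**Proposition 4.5 (Optimality).**

1. *For arbitrary frequencies, if $S_{N,N-1}\ge1-N^{-1/2}$ and $\operatorname{amp}(W_1)\le M\log N$, then $m\ge c_M\log N$.*
2. *For the trained first layer, $L\ge(2-o(1))K/N^2$ for every $W_2$ such that $\|W_2\|_{\rm op}\le N^{0.8}$ and the queries $W_2^\top\mathbf e_N$ vanish on the label plane. Under (b), it suffices that they vanish on the last coordinate.*

**Corollary 4.6 (Out-of-Distribution Generalization).** *For every fixed $\mathbf w\in\mathbb R^{d_{\mathcal X}}$, the trained model satisfies*
$$\mathbb E(\hat y-\mathbf w^\top\mathbf x_{\rm q})^2\le8L\max_k(\mathbf w^\top\mathbf v_k)^2.$$
*If item 2 of Assumption 4.2 holds up to $N^2$, then on longer prompts $S_{i,i-1}\ge1-6N^{-0.08}$ for all $2\le i\le N^{1.8}$.*

> **Takeaway.** The slash score moves from $o(1)$ to $1-o(1)$ within $o(T_*)$ steps. The remaining loss comes from the first token, which has no predecessor and is mistaken for a label whenever $\mathbf x_1=\mathbf x_{\rm q}$.

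## 5 Discussion

**Scope.** Like the theorem it improves, Theorem 4.4 concerns population gradients, two training stages and offset one. It has three restrictions that Cheng et al. do not state: upper bounds on the learning rates, the bound $m\le Q$, and the choice of (a) or (b) in Stage II. The results are asymptotic and the constants are not optimized.

**Exact Geometric Frequencies.** Assumption 4.2 is deterministic, but we verify it only for randomized schedules. We do not prove it for the unjittered sequence $B^{-s/m}$, for which it becomes a Diophantine question.

## 6 Conclusion

The pulse condition cannot hold when the dimension is much smaller than the context. A main lobe together with non-resonance can hold in logarithmic dimension. Under these conditions, GD learns a slash head at an explicitly determined time and then reaches the limiting loss of the resulting circuit.

## References

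- N. Alon (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.
- F. Barbero et al. (2024). Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205.
- S. Chen, H. Sheen, T. Wang, Z. Yang (2024). Unveiling induction heads. arXiv:2409.10559.
- Y. Cheng, F. Zhang, Y. Hou, C. Du, C. Du, T. Pang, A. Sun, Z. Yang (2026). Demystifying the slash pattern in attention: the role of RoPE. arXiv:2601.08297.
- C. Gibson, W. Cui, G. Reddy (2026). Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151.
- Y. Huang, Y. Cheng, Y. Liang (2024). In-context convergence of transformers. *ICML*.
- S. Jerad, A. Svete, J. Li, R. Cotterell (2026). Disentangling the expressivity of RoPE. arXiv:2608.11909.
- L. Kuipers, H. Niederreiter (1974). *Uniform Distribution of Sequences*. Wiley.
- T. Muşat et al. (2025). On the emergence of induction heads for in-context learning. arXiv:2511.01033.
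- E. Nichani, A. Damian, J. D. Lee (2024). How transformers learn causal structure with gradient descent. arXiv:2402.14735.
- C. Olsson et al. (2022). In-context learning and induction heads. *Transformer Circuits Thread*.
- A. Rahimi, B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- J. Su et al. (2024). RoFormer: enhanced transformer with rotary position embedding. *Neurocomputing* 568.
- X. Wu, S. Liu, A. Jadbabaie (2026). How data shapes RoPE frequency usage. arXiv:2607.07678.
- On the long-range decay of RoPE inner products (2026). arXiv:2612.34444.

## Appendix A. Notation and the Reduced Dynamics

**First Layer.** Index the keys of row $i$ by $r=i-j-1\in\{-1,\dots,i-2\}$, so that the previous token has $r=0$. On $\mathbb C^m$ define
$$\langle z,z'\rangle=\tfrac1m\operatorname{Re}\sum_s\bar z_sz'_s,\qquad \phi(r)=(e^{\mathrm i\theta_sr})_{s\le m},\qquad \psi_r=\mathbf 1-\phi(r).$$
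Then $\langle\phi(r),\phi(r')\rangle=\kappa(r-r')$.

Identify $\mathbb R^{2m}$ with $\mathbb C^m$. The orthogonal map $\zeta_s\mapsto e^{-\mathrm i\theta_s}\bar\zeta_s$ sends $R_{j-i}\tilde{\mathbf c}$ to $\phi(r)$. Let $z$ be $m$ times the image of $W_1^\top\mathbf c$. The logit at $r$ is then $f(r)=\langle z,\phi(r)\rangle$, and $\operatorname{amp}(W_1)=\|z\|_\infty$. For $i\ge2$, put
$$\omega(r)=e^{f(r)-f(0)},\qquad Z_i=\sum_{r=-1}^{i-2}\omega(r),\qquad p_i=S_{i,i-1}=1/Z_i.$$
Let $\operatorname{Cov}_i$ denote covariance under row $i$ of $S$, and let $\chi(r)=(-1)^r$. A superscript $+$ marks the next iterate.

Put $\hat\eta=\eta_1m/(KN)$ and $h_{ij}=-KN\,\partial L/\partial S_{ij}$. Since $\|\mathbf c\|=1$, the chain rule gives
$$z^+-z=\hat\eta\sum_{i=2}^N\operatorname{Cov}_i(h_{i\cdot},\phi).$$
We separate a main term by defining
$$D_r=\sum_{i\text{ even},\ r+2\le i\le N}e^{p_i}p_i^2,\qquad \alpha_r=\hat\eta\,\omega(r)D_r,\qquad P=\sum_{i\text{ even}}e^{p_i}p_i(1-p_i),$$
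and we define the error $\mathcal E$ by
$$z^+-z=\sum_{r\ne0}\alpha_r\psi_r+\hat\eta\,\mathcal E.\tag{2}$$
The sequence $D_r$ is nonincreasing. Taking $c_\star\le\gamma^2/200$, the total weight of a step satisfies
$$\alpha:=\sum_{r\ne0}\alpha_r=\hat\eta P\le\hat\eta N\le\gamma^2/200.$$
We write $\beta_t=\sum_{t'<t}\alpha(t')$. A step is *regular* if $\|\mathcal E\|_\infty\le\mu P$.

**Second Layer.** Condition on $\mathbf x_{\rm q}=\mathbf v_k$. Put $X_{2l}=\mathbf x_l$, $X_i=0$ for odd $i$, and $\hat{\mathbf v}=\sum_is_iX_i$. Whenever $s$ does not depend on $\mathbf w$, averaging over $\mathbf w$ gives the per-prompt loss $\ell=\frac12\|\mathbf v_k-\hat{\mathbf v}\|^2$. Its derivatives satisfy
$$G_i:=-\frac{\partial\ell}{\partial u_i}=s_iU_i,\qquad U_i=(\mathbf v_k-\hat{\mathbf v})^\top(X_i-\hat{\mathbf v}),\qquad \sum_iG_i=0.\tag{3}$$

## Appendix B. Proofs for the Frequency Conditions

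**Proof of Proposition 4.1.** The $N\times N$ matrix $(m\kappa(i-j)-C_2)_{ij}$ has rank at most $2m+1$. By (1) it equals $C_1(I+E)$ with $\|E\|_F\le L_0$. On its kernel $E$ acts as $-I$, so the kernel has dimension at most $\|E\|_F^2\le L_0^2$. ∎

**Proof of Proposition 4.3.** The average density is bounded by $V$. Put $a=1/(4\pi V)$ and $\gamma=a^2/8$. For an integer $r\ge1$, the set $\{\vartheta\in[0,2\pi]:|\sin r\vartheta|\le a\}$ has length at most $2\pi a$, and hence mass at most $\frac12$. Outside this set, $|\cos r\vartheta|\le1-a^2/2$. Therefore $|\mathbb E\kappa(r)|\le1-2\gamma$. Integration by parts also gives $|\mathbb E\kappa(r)|\le V/r$.

Suppose $m\ge24\mu^{-2}\log N$. By Hoeffding's inequality, $|\kappa(r)-\mathbb E\kappa(r)|\le\mu/2$ for all $1\le r\le N^2$, except with probability $2/N$. Since $V/Q\le\mu/2$ for large $N$, item 2 follows.

For $\mathbf n\ne0$, choose $s$ with $n_s\ne0$ and condition on the other frequencies. The density of $\theta_s$ is at most $mV$, so
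$$\mathbb E\min\{N,|\sin(\mathbf n^\top\theta)|^{-1}\}\le mV\int_0^{2\pi}\min\{N,|\sin\vartheta|^{-1}\}\,d\vartheta\le CmV\log N.$$
By Markov's inequality and a union bound over $k$, item 3 fails with probability at most $CmV\log N/Q=O(V/\log N)$. ∎

## Appendix C. Proof of Stage I of Theorem 4.4

### C.1 Roadmap of the Proof

We first bound the error $\mathcal E$ in (2). Training then has two phases.

- **Phase I: Plateau and Escape.** The iterate stays within $O(\log Q)$ of the ray through $\mathbf 1$ in every coordinate. In this tube the alternating part of the gradient cancels, and one scalar governs the dynamics.
- **Phase II: Convergence.** Every row now has $p_i\gg1/K$, so cancellation is no longer needed. The total weight of the wrong offsets decreases at every step.

### C.2 Stage I: Preliminary Development

**Lemma C.1 (Gradient Error).** *If $Z_N\le N^2$, then*
$$\|\mathcal E\|_\infty\le C+\frac CK\sum_{i=2}^{N-1}\Big(\max_jS_{ij}+\|\operatorname{Cov}_i(\chi,\phi)\|_\infty\Big),\tag{4}$$
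$$\|\mathcal E\|_\infty\le\frac CK\sum_{i=2}^{N-1}(1-p_i)+C(1-p_N).\tag{5}$$

**Proof.** Condition on $\mathbf x_{\rm q}=\mathbf v_k$. All estimates are uniform in $k$, and we average over $k$ at the end. Put $I_{ij}=\mathbf e_N^\top R'_{i-N}\mathbf e_j$ and $\xi_j=\mathbb 1\{\mathbf e_j=\mathbf e_N\}$. Both vanish for even $j$, and $|I_{ij}-\xi_j|\le C_0/N$. Thus $u_i=\sum_jS_{ij}I_{ij}$ does not depend on $\mathbf w$, and $h_{ij}=KN\,\mathbb E[G_iI_{ij}]$.

*Step 1: basic sizes.* Since $|u_i|\le1$, we have $s_i\le C/N$. In the feature basis, $0\le\hat{\mathbf v}\le C\bar{\mathbf v}$ coordinatewise, where $\bar{\mathbf v}=N^{-1}\sum_l\mathbf x_l$. Also $\mathbb E[\mathbf x_l^\top\bar{\mathbf v}]\le2/K$. Hence
$$\bar U_i:=(\mathbf v_k+\hat{\mathbf v})^\top(X_i+\hat{\mathbf v})\ge|U_i|$$
has mean $O(1/K)$, and $|h_{ij}|\le C$.

*Step 2: removing the slow rotation.* Replacing every $I_{ij}$ by $\xi_j$ multiplies each $s_i$ by $1+O(1/N)$. This changes $G_i$ by $O(s_i\bar U_i/N)$, and so changes $h_{ij}$ by $O(1/N)$. We make this replacement. For odd $j\le i<N$ we then have $h_{ij}=N\,\mathbb E[G_i\mid\xi_j=1]$.

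*Step 3: column sums.* For $r=i-j-1\ge1$,
$$S_{ij}\le\omega(r)/Z_{r+2}\le\log(Z_{r+2}/Z_{r+1}).$$
Therefore $c_j:=\sum_iS_{ij}\le2+\log Z_N\le\min\{K,N/K\}$.

*Step 4: the previous input.* Let $i$ be even and $j=i-1$. Given $\xi_j=1$,
$$NG_i=e^{u_i}\cdot\frac N{\sum_{i'}e^{u_{i'}}}\cdot\|\mathbf v_k-\hat{\mathbf v}\|^2.$$
The nonnegative variables $u_i-p_i$, $N^{-1}\sum_{i'}u_{i'}$, $\mathbf v_k^\top\bar{\mathbf v}$ and $\|\bar{\mathbf v}\|^2$ all have conditional mean $O(1/K)$. For the second one, this uses $c_j\le N/K$. So the three bounded factors are within $O(1/K)$, in $L^1$, of $e^{p_i}$, $1$ and $1$. Hence $h_{i,i-1}=e^{p_i}+O(1/K)$.

*Step 5: the other inputs.* Let $j\ne i-1$ be odd. Overwrite token $j$ by $\mathbf v_k$, and mark the resulting quantities by primes. This realizes the conditional law and leaves $X_i$ unchanged. Each $u_{i'}$ moves by at most $S_{i'j}$, so
$$|s'_{i'}-s_{i'}|\le d_{i'}:=\frac CN\Big(S_{i'j}+\frac{c_j}N\Big),\qquad\sum_{i'}d_{i'}\le\frac{Cc_j}N.$$
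Moreover,
$$U_i'-U_i=(\hat{\mathbf v}'-\hat{\mathbf v})^\top(\hat{\mathbf v}'+\hat{\mathbf v}-\mathbf v_k-X_i),\qquad \hat{\mathbf v}'-\hat{\mathbf v}=\sum_l(s'_{2l}-s_{2l})\mathbf x_l+O(1/N).$$
Using $\hat{\mathbf v}'\le C\bar{\mathbf v}+\mathbf v_k$, we obtain
$$\mathbb E|U_i'-U_i|\le\frac CN+C\sum_ld_{2l}\,\mathbb E\big[\mathbf x_l^\top(\bar{\mathbf v}+\mathbf v_k+X_i)\big]\le\frac CN+\frac{Cc_j}{NK}+Cd_i=O(1/N).$$
It follows that
$$N\,\mathbb E|G_i'-G_i|\le Nd_i\,\mathbb E|U_i|+C\,\mathbb E|U_i'-U_i|=O(S_{ij}/K+1/N).$$

*Step 6: conclusion.* Put $\epsilon_i=N\,\mathbb EG_i=O(1/K)$. For $i<N$ we have shown that
$$h_{ij}=\mathbb 1\{i\text{ even},\,j=i-1\}\big(e^{p_i}+O(1/K)\big)+\epsilon_i\mathbb 1\{j\text{ odd}\}+O(S_{ij}/K+1/N).$$
The terms $e^{p_i}$ give exactly the main sum in (2). Since $\mathbb 1\{j\text{ odd}\}=(1\pm\chi(r))/2$ and row $N$ contributes $O(1)$, we get (4). The bound $\|\operatorname{Cov}_i(g,\phi)\|_\infty\le4\|g\|_\infty(1-p_i)$ gives (5). ∎

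### C.3 Stage I: Auxiliary Lemmas

Put $A=C_A\log Q$, where the constant $C_A\ge10$ is chosen in Section C.4, and put $C_\star=30C_A$. Then
$$e^A\ge Q^{10},\qquad K\ge e^{30A},\qquad A^2=o(\log N).$$
In Sections C.3 and C.4, the constants $c,C$ do not depend on $C_A$ once $N$ is large.

On the torus $(\mathbb R/2\pi\mathbb Z)^m$, define $F(\tau)=\frac1m\operatorname{Re}\sum_s\bar z_se^{\mathrm i\tau_s}$, so that $f(r)=F(r\theta)$. Integrals are taken against the uniform probability measure.

**Lemma C.2 (Equidistribution).** *Let $z=b\mathbf 1+\nu$, with $0\le b\le2\log N$ and $\|\nu\|_\infty\le A$. Let $g$ be $1$ or one of the functions $e^{\mathrm i\tau_s}$. For every integer interval $J$ with $|J|\le N$,*
$$\Big|\sum_{r\in J}\chi(r)(ge^F)(r\theta)\Big|\le CQ^3e^{A+b}.\tag{6}$$
*If also $J\subset[Q,N]$, then*
$$\Big|\sum_{r\in J}(ge^F)(r\theta)-|J|\int ge^F\Big|\le CQ^{3/2}e^{A+b/10}\sqrt{|J|}.\tag{7}$$

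**Proof.** For $\zeta\in\mathbb C$, put $F_\zeta=F+\frac{\zeta-b}m\sum_s\cos\tau_s$ and $\lambda=|\zeta|+A$. The Fourier coefficients of $F_\zeta$ are supported on the $2m$ signed unit vectors and have modulus at most $\lambda/(2m)$. So the coefficient of $gF_\zeta^k$ at $\mathbf n$ has modulus at most
$$\lambda^k\big(\mathbb P(\mathbf n_k=\mathbf n)+2m\,\mathbb P(\mathbf n_{k+1}=\mathbf n)\big).$$
With or without the factor $\chi(r)$, the sum of $e^{\mathrm ir\vartheta}$ over $J$ has modulus at most $2\min\{N,|\sin\vartheta|^{-1}\}$. Expand the exponential and apply non-resonance. For $\lambda\le3\log N$, the nonconstant modes of $ge^{F_\zeta}$ contribute to either sum at most
$$CmQ\sum_{k\ge0}\frac{\lambda^k(k+1)^2}{k!}\le CQ^3e^\lambda.$$
The constant mode contributes at most $e^\lambda$ to the alternating sum. Taking $\zeta=b$ proves (6).

Let $Y(\zeta)$ be the difference in (7) with $F_\zeta$ in place of $F$. It is an entire function. On the circle $|\zeta|=b/10$, we have just shown that $|Y|\le CQ^3e^{A+b/10}$.

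On the circle $|\zeta|=10b$, the main-lobe condition gives $|e^{F_\zeta(r\theta)}|\le e^{A+b/10}$ for $r\in J$. Hoeffding's lemma gives $\int|e^{F_\zeta}|\le e^{A+50b^2/m}\le e^{A+b/10}$. So $|Y|\le2|J|e^{A+b/10}$ on that circle. The three-circles theorem at radius $b$ proves (7). ∎

For $\zeta\in\mathbb C$, let $\Lambda(\zeta)=\log\int e^{\operatorname{Re}(\bar\zeta e^{\mathrm i\tau_1})}\ge0$. Its gradient $\Lambda'(\zeta)\in\mathbb C$ is the tilted mean of $e^{\mathrm i\tau_1}$, and its Hessian is the tilted covariance. Hence $|\Lambda'|\le1$, the map $\Lambda'$ is $1$-Lipschitz, and $0\le\Lambda'(x)\le x$ for real $x\ge0$. Define
$$\Psi(b)=b-m\Lambda(b/m),\qquad H=\frac{e^{f(0)}}{\int e^F},\qquad Z_\circ=\sum_{r=-1}^{Q-1}\omega(r),\qquad i_0=e^{4A+b/5}.$$
On $[0,2\log N]$ we have $\Psi'\in[0.99,1]$ and $0\le b-\Psi(b)\le b^2/(2m)$.

**Lemma C.3 (Row Estimates).** *For $z$ as in Lemma C.2, the following hold.*

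1. *$\omega\le e^{2A}$, $\ 1\le Z_\circ\le e^{3A}$, and $|\log H-\Psi(b)|\le2\|\nu\|_\infty$.*
2. *For $i\ge i_0$, we have $Z_i=(1+O(Q^{-2}))(Z_\circ+i/H)$ and*
$$\Big\|\sum_{r=Q}^{i-2}\omega(r)\big(\phi(r)-\Lambda'(b/m)\mathbf 1\big)\Big\|_\infty\le\Big(\frac Am+\frac C{Q^2}\Big)\sum_{r=Q}^{i-2}\omega(r).$$
3. *For $i\ge2$, we have $p_i\le2e^{b+2\|\nu\|_\infty}/(i-1)$ and $\|\operatorname{Cov}_i(\chi,\phi)\|_\infty\le e^{3A}p_i$.*

**Proof.** Claim 1 follows from $|f(r)-b\kappa(r)|\le\|\nu\|_\infty$ and $\log\int e^F=\sum_s\Lambda(z_s/m)$.

For Claim 2, take $J=[Q,i-2]$. The right side of (7) is then at most $i/Q^2$. Since $\int e^F\ge1$,
$$\sum_J\omega=\frac iH\big(1+O(Q^{-2})\big),\qquad\sum_J\omega\phi_s=\frac iH\big(\Lambda'(z_s/m)+O(Q^{-2})\big).$$
Now use $|\Lambda'(z_s/m)-\Lambda'(b/m)|\le A/m$.

For Claim 3, the kernel $\kappa$ is positive semidefinite, so Jensen's inequality gives
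$$\sum_{r=0}^{i-2}e^{b\kappa(r)}\ge\frac1{2(i-1)}\sum_{j,j'=1}^{i-1}e^{b\kappa(j-j')}\ge\frac{i-1}2.$$
This bounds $p_i$. The covariance bound follows from (6) and $f(0)\ge b-A$. ∎

The largest offsets occur in few rows and receive little gradient. The next lemma shows that they still cannot become too heavy.

**Lemma C.4 (Distant Offsets).** *Suppose that all steps before time $T$ are regular and $\beta_T\le14\gamma^{-2}\log N$. Then at time $T$,*
$$\omega(r)\le5N^{-0.98}\sum_{Q\le r'\le N/4}\omega(r')\qquad\text{for }N/2\le r\le N-2.\tag{8}$$
*If the main-lobe condition holds up to $N^2$, then (8) holds for all $N/2\le r<N^2$.*

**Proof.** Put $\Sigma_t(r)=\sum_{t'<t}\sum_{|r'-r|<Q}\alpha_{r'}(t')$ for $r\ge Q$. Summing (2) over time and using the main-lobe condition gives, for $t\le T$,
$$|f_t(r)|\le3\mu\beta_T+\Sigma_t(r)\le0.005\log N+\Sigma_t(r).$$
We have $\Sigma_t\le\Sigma_T$ and $\sum_r\Sigma_T(r)\le2Q\beta_T=N^{o(1)}$. This has two consequences.

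- At least $N/5$ values $r\in[Q,N/4]$ satisfy $f_t(r)\ge-0.01\log N$ for all $t\le T$.
- Some $r_0\in[N/4,N/2]$ has $\Sigma_T(r_0)\le1$.

We show by induction on $t\le T$ that $f_t(r)\le0.01\log N$ for all $r\ge r_0$. Suppose this holds before time $t$. Since $D_r$ is nonincreasing, each earlier step has $\alpha_{r'}\le5N^{-0.98}\alpha$ for $r'\ge r_0$. So for $r\ge r_0$,
$$\Sigma_t(r)\le\Sigma_T(r_0)+10Q\beta_TN^{-0.98}\le2.$$
This closes the induction. The upper and lower bounds on $f_T$ give (8). ∎

### C.4 Stage I: Phase I

Write $z_t=b_t\mathbf 1+\nu_t$, where $b_0=0$ and
$$b^+=b+\alpha\,\Psi'(b).$$
Define $b_*$ by $\Psi(b_*)=\log N-10A$, so that $0.9\log N\le b_*\le1.02\log N$. Let $t_0$ be the first time at which $b\ge10A$, and $t_1$ the first time at which $b\ge b_*$. Phase I consists of the times $t\le t_1$. During it, $b\le b_*+1$.

**Induction Hypothesis C.1.** *We have $\|\nu_t\|_\infty\le1$ for $t\le t_0$, and $\|\nu_t\|_\infty\le A$ for $t\le t_1$.*

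#### C.4.1 Technical Lemmas

**Lemma C.5.** *Suppose that the hypothesis holds at time $t<t_1$. Then $P\ge cH(1+b_*-b)$, the step is regular, and*
$$\|\nu^+-\nu\|_\infty\le\alpha\Big(\frac C{1+b_*-b}+\frac Am+\frac C{Q^2}+\mathbb 1\{t<t_0\}\frac{CA}{\log N}\Big).\tag{9}$$

**Proof.** We use Lemma C.3 throughout.

*The signal.* Every even row $i\ge i_1:=\max\{i_0,4Z_\circ H\}$ has $2\le Z_i\le2i/H$, so it contributes at least $H/(4i)$ to $P$. Also,
$$\log\frac N{i_0}\ge0.7\log N,\qquad\log\frac N{Z_\circ H}\ge5A+0.99(b_*-b).$$
Summing over $i_1\le i\le N$ gives the lower bound on $P$.

*Short rows.* If $t<t_0$, then $H\asymp e^b$ and $\sum_{2\le i<i_0}p_i\le CAH$. If $t\ge t_0$, then $H\ge e^{0.99b-2A}\ge\max\{i_0,e^{b/2}\}$, so $\sum_{2\le i<i_0}p_i\le H$. In both cases $\sum_{i\ge2}p_i\le3H\log N$.

*The error.* Since $Z_N\le Ne^{2A}\le N^2$, bound (4) applies and gives
$$\|\mathcal E\|_\infty\le C+Ce^{3A}H\log N/K\le C+H/Q.$$
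This is $O(H)$. It is also $o(P)$, because $P\ge cH$, and $P\ge c\log N$ in both cases. So the step is regular.

*The drift.* By (2) and the definition of $b^+$,
$$\frac{\nu^+-\nu}{\hat\eta}=\mathcal E-\sum_{i\text{ even}}\frac{e^{p_i}}{Z_i^2}\sum_{r\ne0,\ r\le i-2}\omega(r)\big(\phi(r)-\Lambda'(b/m)\mathbf 1\big).$$
Split the double sum into three parts.

- Rows $i<i_0$ contribute at most $C\sum_{2\le i<i_0}p_i$.
- In the other rows, offsets $r<Q$ contribute at most $C\sum_{i\ge1}Z_\circ(Z_\circ+i/H)^{-2}\le CH$.
- The remaining terms contribute at most $(A/m+CQ^{-2})P$.

Dividing by $P=\alpha/\hat\eta$ gives (9). ∎

**Proof of Induction Hypothesis C.1.** Sum (9) over the earlier steps, using $0.99\alpha\le b^+-b\le1$. For $t\le t_0$, this gives
$$\|\nu_t\|_\infty\le CA^2/\log N=o(1).\tag{10}$$
For $t\le t_1$ we have $\beta_t\le1.1\log N$, and so
$$\|\nu_t\|_\infty\le C\int_0^{b_*+1}\frac{db}{2+b_*-b}+\frac A{500}+o(1)\le C\log\log N+\frac A{500}.$$
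Since $\log\log N\le\log Q$, this is at most $A$ when $C_A$ is a large enough constant. ∎

#### C.4.2 End of Phase I

**Lemma C.6.** *The plateau formula of Theorem 4.4 holds, $t_1=(1+o(1))T_*$, and $Z_N(t_1)\le e^{13A}$.*

**Proof.** For $t<t_0$, (10) gives $H=(1+o(1))e^b$. Rows $i<e^{15A}$ contribute $O(Ae^b)$ to both $\sum_ip_i$ and $P$. Every other row has $p_i=(1+o(1))e^b/i=o(1)$. Hence
$$\bar S=(1+o(1))\frac{e^b\log N}N,\qquad P=\big(\tfrac12+o(1)\big)e^b\log N.$$
Since $T_*=2/(\hat\eta\log N)\ge N/\log N$, we get $b^+-b=(1+o(1))e^b/T_*=o(1)$. Therefore
$$e^{-b_t}=1-(1+o(1))\,t/T_*\qquad(t\le t_0).$$
This proves $t_0=(1+o(1))T_*$ and the plateau formula.

For $t_0\le t<t_1$ we have $c\hat\eta e^{b/2}\le b^+-b\le1$. So $e^{-b/2}$ falls by at least $c\hat\eta$ per step, and $t_1-t_0\le Ce^{-5A}/\hat\eta=o(T_*)$. At time $t_1$, Lemma C.3 gives $H\ge Ne^{-12A}$, and hence $Z_N\le2(e^{3A}+e^{12A})\le e^{13A}$. ∎

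### C.5 Stage I: Phase II

Phase II consists of the times $t_1\le t\le NT_*$. Call an offset $r\ne0$ *near* if $r<2Q$, and *far* otherwise. Put $\lambda_r=1$ for near $r$. For far $r$, let $\lambda_r$ be the fraction of the $n$ even rows that satisfy $i\ge r+2$. We track
$$\Phi=\sum_{r\ne0}\omega(r)=Z_N-1,\qquad\tilde\Phi=\sum_{r\ne0}\lambda_r\omega(r).$$
We have $\sum_{i\text{ even}}(Z_i-1)\in[n\tilde\Phi/2,\,n\tilde\Phi]$, and $p_i$ is nonincreasing in $i$. Hence, at all times,
$$\frac{n\tilde\Phi}{2Z_N^2}\le P\le en\tilde\Phi,\qquad\frac{n\tilde\Phi}{2Z_N}\le\sum_{i=2}^{N-1}(1-p_i)\le2n\tilde\Phi.\tag{11}$$

**Induction Hypothesis C.2.** *For $t_1\le t\le NT_*$, all steps before $t$ are regular, and $\Phi_t\le\Phi_{t_1}e^{-\gamma^2(\beta_t-\beta_{t_1})/4}$. In particular, $Z_N(t)\le e^{13A}$.*

#### C.5.1 Technical Lemmas

**Lemma C.7 (Contraction).** *If a step is regular and $Z_N\le e^{13A}$, then it multiplies each of $\Phi$ and $\tilde\Phi$ by at most $1-\gamma^2\alpha/4$.*

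**Proof.** We treat $\tilde\Phi$. The same proof with $\lambda\equiv1$ treats $\Phi$. We have
$$\langle\psi_r,\psi_{r'}\rangle=1-\kappa(r)-\kappa(r')+\kappa(r-r').$$
Let $r$ be far and $r'\ne0$. If $r'<Q$, then $1-\kappa(r')\ge\gamma$ and $r-r'>Q$. If $r'\ge Q$, then $1+\kappa(r-r')\ge\gamma$. In both cases the inner product is at least $\gamma-2\mu\ge\gamma^2/2$.

Two near offsets may have a negative inner product, so we treat them together. For near $r'$ we have $D_{r'}=(1-o(1))D_{-1}$, because $D_{-1}-D_{r'}\le CQ$ and $D_{-1}\ge ne^{-26A}$. Put $\Omega=\sum_{\rm near}\omega(r)$ and $\bar\psi=\sum_{\rm near}\omega(r)\psi_r$. By Cauchy–Schwarz, $\langle\bar\psi,\bar\psi\rangle\ge\langle\mathbf 1,\bar\psi\rangle^2\ge\gamma^2\Omega^2$. Thus
$$\sum_{r,r'\text{ near}}\omega(r)\alpha_{r'}\langle\psi_r,\psi_{r'}\rangle\ge(\gamma^2-o(1))\hat\eta D_{-1}\Omega^2\ge\frac{\gamma^2}2\,\Omega\sum_{r'\text{ near}}\alpha_{r'}.$$

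Put $a_r=\langle\psi_r,z^+-z\rangle$. The two estimates and regularity give
$$\sum_r\lambda_r\omega(r)a_r\ge(\gamma^2/2-2\mu)\alpha\tilde\Phi.$$
Finally, $\omega^+(r)=\omega(r)e^{-a_r}$ with $|a_r|\le5\alpha$, and $e^{-a}\le1-a+a^2$ for $|a|\le1$. The claim follows because $25\alpha\le\gamma^2/8$. ∎

**Proof of Induction Hypothesis C.2.** It holds at $t_1$ by Lemmas C.5 and C.6. Suppose that it holds up to time $t$.

At any earlier time $t'$ with $\beta_{t'}-\beta_{t_1}\ge12\gamma^{-2}\log N$, we have $\Phi\le e^{13A}N^{-3}$. By (11), such a step has $\alpha\le2\hat\eta e^{13A}N^{-2}$. There are at most $NT_*$ such steps, so together they add at most $1$ to $\beta$. Hence
$$\beta_t\le14\gamma^{-2}\log N.\tag{12}$$
Lemma C.4 therefore applies. Since $\lambda_r\ge1/3$ for $r\le N/2$, it gives
$$\Phi\le CN^{0.02}\tilde\Phi.\tag{13}$$
By (5), (11) and (13),
$$\|\mathcal E\|_\infty\le C(N/K+N^{0.02})\tilde\Phi\le Ce^{26A}(K^{-1}+N^{-0.98})P=o(P).$$
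So the step at time $t$ is regular, and Lemma C.7 closes the induction. ∎

#### C.5.2 End of Phase II

By Lemma C.7 and (11), each Phase II step increases $1/\tilde\Phi$ by at least $c\hat\eta N/Z_N^2$. After $\lceil N^{-1/2}/\hat\eta\rceil=o(T_*)$ steps, (13) gives $\Phi\le1$. From then on $Z_N\le2$, so each increase is at least $c\hat\eta N$. Since $t_1=(1+o(1))T_*$,
$$1/\tilde\Phi_t\ge c\hat\eta Nt\qquad\text{for }(1+\varepsilon)T_*\le t\le NT_*.$$
Conversely, every step from time $0$ is regular, so $\tilde\Phi^+\ge e^{-5\alpha}\tilde\Phi$. By (11), $1/\tilde\Phi$ increases by at most $C\hat\eta N$ per step. Also $\tilde\Phi_0\ge1$.

Thus $\tilde\Phi_t\asymp1/(\hat\eta Nt)=K/(\eta_1mt)$ in the stated range. The three emergence claims follow.

- By (11) and (13), $1-\bar S\asymp\tilde\Phi$.
- By (13), $1-p_i\le\Phi\le CN^{-0.98}\log N\le N^{-0.9}$ for all $i\ge2$.
- By (2) and (12), $\|z_t\|_\infty\le3\beta_t\le C\log N$.

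This proves Stage I. ∎

## Appendix D. Proof of Stage II of Theorem 4.4

### D.1 Roadmap of the Proof

The problem separates over the queried feature. We show that every logit gap between that feature and a wrong key increases, and we track all the gaps through one potential $\Gamma$. Position $1$ needs separate care, because its key is $\mathbf x_1$ while its value is zero.

### D.2 Stage II: Preliminary Development

Identify $\mathbf v_k$ with $(\mathbf v_k,0,0)$. The conditional loss $L_k$ given $\mathbf x_{\rm q}=\mathbf v_k$ depends only on $\mathbf q=W_2^\top\mathbf v_k$. The features are orthonormal, so Stage II is GD on each $L_k$ separately, with rate $\eta'=\eta_2/K$ and initial point $\mathbf q=\mathbf v_k$.

Let $\Pi$ zero the last two coordinates under (a), and the last coordinate under (b). Then $\mathbf q=\Pi\mathbf q$ at all times. This is immediate under (a). Under (b), $\mathbf q=\Pi\mathbf q$ makes $s$ independent of $\mathbf w$. The derivative of the squared error in the last coordinate is then a homogeneous cubic in $\mathbf w$, which has mean zero.

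Hence $u_i=\mathbf q^\top\mathbf k_i$, where the keys $\mathbf k_i=\Pi R'_{i-N}\sum_jS_{ij}\mathbf e_j$ have norm at most $1$ and do not depend on $\mathbf w$. So $L_k=\mathbb E\ell$ on the range of $\Pi$, and its Hessian there is bounded by an absolute constant. For small enough $c_\star$, the loss $L_k$ therefore never increases.

Define ideal keys by $\mathbf k_1^0=\mathbf x_1$ and $\mathbf k_i^0=\Pi\mathbf e_{i-1}$ for $i\ge2$. By Stage I,
$$\|\mathbf k_i-\mathbf k_i^0\|\le\delta:=3N^{-0.9}.$$
Each ideal key is a feature or the vector $\mathbf o=\Pi(0,1,0)$, which is orthogonal to all features. Put
$$g_{k'}=\mathbf q^\top(\mathbf v_k-\mathbf v_{k'})\ \ (k'\ne k),\qquad g_0=\mathbf q^\top(\mathbf v_k-\mathbf o),\qquad\Gamma=\sum_{k'\ne k}e^{-g_{k'}}+Ke^{-g_0}.$$
Initially all the gaps equal $1$, so $\Gamma\le K$.

Let $n_{k'}$ count the examples with feature $k'$. Let $\mathcal G$ be the event that every count lies in $[0.9n/K,1.1n/K]$. By the Chernoff bound and $K\le N/\log^2N$, we have $\mathbb P(\mathcal G^c)\le N^{-10}$.

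### D.3 Stage II: Growth and Convergence

Count time from the start of Stage II. Let $t^\dagger$ be the first time at which $\Gamma^2<KN^{-5/2}$.

**Induction Hypothesis D.1.** *For $t\le t^\dagger$, all the gaps are at least $1$ and $\|\mathbf q\|\le\log^2N$.*

**Lemma D.1.** *Suppose that the hypothesis holds at time $t$. Then*
$$L_k\le C\Gamma^2+(2+o(1))K/N^2.\tag{14}$$
*If also $t<t^\dagger$, there is a number $a$ with $c\Gamma^2(1+\Gamma)^{-3}\le a\le C$ such that every gap increases by at least $\eta'a/2$ and $\|\mathbf q^+-\mathbf q\|\le2\eta'a$.*

**Proof.** The true and ideal logits differ by at most $\delta\|\mathbf q\|=o(1)$. Put $\rho=1-\sigma_k$, $\iota=\mathbb 1\{\mathbf x_1=\mathbf v_k\}$ and $\mathcal B=\{i:\mathbf k_i^0\ne\mathbf v_k\}$. On $\mathcal G$,
$$\sum_{i\in\mathcal B}s_i\asymp\sigma_k\Gamma,\qquad\rho=\sum_{i\in\mathcal B}s_i+(1+o(1))\frac{\iota\,\sigma_k}{n_k},\qquad\sigma_k\asymp\frac1{1+\Gamma}.\tag{15}$$
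Also,
$$2\ell=\rho^2+\sum_{k'\ne k}\sigma_{k'}^2\in[\rho^2,2\rho^2].$$
On $\mathcal G$ with $\iota=0$, this gives $\ell\le C\Gamma^2$. On $\mathcal G$ with $\iota=1$, the inequality $(x+y)^2\le(1+K)x^2+(1+1/K)y^2$ gives
$$2\ell\le CK\Gamma^2+(1+o(1))/n_k^2.$$
The event $\iota=1$ has probability $1/K$. Conditionally on it, $Kn_k/n\to1$ in probability, and this ratio is bounded below on $\mathcal G$. Taking expectations proves (14).

We next determine the signs of the $G_i$ on $\mathcal G$. For $k'\ne k$,
$$\sigma_{k'}/\sigma_k\le(1+o(1))\tfrac{11}{9e}<1.$$
Hence $(\mathbf v_k-\hat{\mathbf v})^\top\hat{\mathbf v}=\rho\sigma_k-\sum_{k'\ne k}\sigma_{k'}^2\ge0$. By (3), $G_i=2s_i\ell$ when $X_i=\mathbf v_k$, and $G_i\le0$ otherwise. Therefore $\sum_i|G_i|=4\sigma_k\ell$, and
$$-\nabla\ell=\sum_iG_i\mathbf k_i=\sum_{i\in\mathcal B}|G_i|(\mathbf v_k-\mathbf k_i^0)+O(\delta\sigma_k\ell).\tag{16}$$

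Put $a=\mathbb E[\mathbb 1_{\mathcal G}\sum_{i\in\mathcal B}|G_i|]$. When $\iota=0$, the inner sum equals $2\sigma_k\ell$. So (15) gives $a\ge c\Gamma^2(1+\Gamma)^{-3}$. The expected error in (16), together with the contribution of $\mathcal G^c$, has norm at most
$$C\delta\,\frac{\Gamma^2+K/N^2}{(1+\Gamma)^3}+CN^{-10}=o(a),$$
because $KN^{-5/2}\le\Gamma^2\le K^2$. Any two vectors $\mathbf v_k-\mathbf k$, with $\mathbf k$ equal to $\mathbf o$ or to another feature, have inner product at least $1$. Each has norm at most $\sqrt2$. Both remaining claims follow. ∎

**Proof of Induction Hypothesis D.1.** By Lemma D.1, the gaps increase. Each step increases $\|\mathbf q\|$ by at most four times the decrease in $\log\Gamma$, and the step into time $t^\dagger$ has bounded length. Before $t^\dagger$, the total decrease in $\log\Gamma$ is $O(\log N)$. Hence $\|\mathbf q\|=O(\log N)$. ∎

### D.4 End of Stage II

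Before time $t^\dagger$ we have $\Gamma^+\le\Gamma e^{-\eta'a/2}$. While $\Gamma\ge1$, it falls by at least $c\eta'$ per step, so this lasts at most $CK/\eta'$ steps. Afterwards $\Gamma^{-2}$ grows by at least $c\eta'$ per step.

So if $CK^2/\eta_2\le\tau_2<t^\dagger$, then $\Gamma^2\le CK/(\eta_2\tau_2)$, and (14) gives the claimed bound for $L_k$. If $\tau_2\ge t^\dagger$, then (14) at time $t^\dagger$ and monotonicity give $L_k\le(2+o(1))K/N^2$. Averaging over $k$ and using $2\ell\ge\rho^2$ completes the proof of Theorem 4.4. ∎

## Appendix E. Proofs of Optimality and Generalization

**Proof of Proposition 4.5.** For Claim 1, the hypothesis gives $\langle z,\psi_r\rangle\ge\frac13\log N$ for $1\le r\le N-2$. Hence $\|\psi_r\|_\infty\ge1/(3M)$. The $N-1$ points $\phi(0),\dots,\phi(N-2)$ are therefore $1/(3M)$-separated in the supremum norm. A product of $m$ circles contains at most $C_M^m$ such points, so $m\ge c_M\log N$.

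For Claim 2, we have $\mathbf q=\Pi\mathbf q$, so $L\ge\frac12\mathbb E\rho^2$. Suppose that $\mathbf x_1=\mathbf x_{\rm q}=\mathbf v_k$. Position $1$ and the $n_k$ matching labels have the same ideal key, so their logits differ by at most $2\delta N^{0.8}=o(1)$. Thus $\rho\ge s_1\ge(1-o(1))(1-\rho)/n_k$, which gives $\rho\ge(1-o(1))/(n_k+1)$. By Jensen's inequality,
$$L\ge\frac{1-o(1)}{2K}\Big(2+\frac{n-1}K\Big)^{-2}=(2-o(1))\frac K{N^2}.\qquad∎$$

**Proof of Corollary 4.6.** The trained attention does not depend on $\mathbf w$. Moreover,
$$|\hat y-\mathbf w^\top\mathbf x_{\rm q}|\le2\rho\max_k|\mathbf w^\top\mathbf v_k|,\qquad\mathbb E\rho^2\le2L.$$
This gives the first claim. For the second, Lemma C.4 and $\Phi\le N^{-0.9}$ give, for $i\le N^{1.8}$,
$$1-S_{i,i-1}\le\Phi+5N^{1.8}N^{-0.98}\Phi\le6N^{-0.08}.\qquad∎$$
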